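# Alignment as Distribution Learning Is Sample-Efficient in Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun et al. (2025) model alignment as learning a target language model from an annotator who tends to prefer the response that the target finds more likely. Their guarantees cover one turn, require coverage, and hide constants that are typically exponential in the response length. We study the same annotator for an agent that interacts with users or tools for $H$ steps. The environment is unknown, stochastic and otherwise arbitrary. Episodes cannot be rewound, and only complete transcripts are compared.

We prove that, for every finite policy class with bounded log-odds, this problem needs at most polynomially more samples than learning in known deterministic environments. We then solve the deterministic problem for every class of bounded star number, including softmax heads on arbitrary fixed features. Together these results give forward and reverse KL error $\mathrm{poly}(H)\ln|\Pi|/n$ from $n$ comparisons, with no coverage assumption. The only exponential factor involves the score range of a single step, and such a factor is necessary. If the annotator compares rewards instead, the same kind of target can require $2^{\Omega(H)}$ samples, although the two annotators coincide in deterministic environments. Our guarantees are statistical, and we do not claim polynomial running time.

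## 1 Introduction

Reinforcement learning from human feedback (RLHF) treats preferences as noisy comparisons of a reward. Yun et al. [1] propose to treat them as evidence about a target language model $\pi^*$:

$$
\mathbb P(a\succ b\mid x)=\frac{\pi^*(a\mid x)^\gamma}{\pi^*(a\mid x)^\gamma+\pi^*(b\mid x)^\gamma}. \tag{1}
$$

They derive three training objectives from (1) and show that each converges to $\pi^*$ in KL divergence at rate $1/n$.

Their theory leaves two issues open. First, the bounds contain a coverage coefficient and a factor $e^{O(R)}$, where $R$ bounds the centered log-likelihood of a whole response. Both can grow exponentially with the length of the response. Second, it is unclear what (1) adds to the reward model. In one turn, every reward equals $\gamma\ln\pi^*$ for some $\pi^*$, up to a function of the prompt.

The two models do differ once an agent interacts with a random environment. A reward credits the agent for lucky outcomes, while (1) scores only its choices. In that setting (1) becomes the regret preference model of Knox et al. [2], in the form used by contrastive preference learning [3]. Finite-sample guarantees for interactive preference learning have relied on coverage, on resets, or on structure in the dynamics or value functions. These assumptions are hard to defend when the environment is a person. This leads to our question.

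> *If preferences follow the target policy's own likelihood, is a model of that policy enough to learn it, whatever the environment does?*

**Table 1.** The closest guarantees.

| | Environment | Main requirement | Guarantee |
|---|---|---|---|
| Yun et al. [1] | one turn | coverage | $1/n$, with factor $e^{O(R)}$ |
| Kim et al. [4] | one turn | softmax linear in whole-response features | finite-sample, no coverage |
| Xie et al. [5] | deterministic | trajectory-level coverability or similar | exponential in total reward range |
| Foster et al. [6] | can be reset | linear optimal values, numerical rewards | polynomial |
| Hejna et al. [3] | arbitrary MDP | unlimited data | consistency |
| **This paper** | **arbitrary, no resets** | **bounded star number of the policy class** | **$\mathrm{poly}(H)/n$** |

**Our contributions.** We answer the question positively.

- **A reduction for every policy class** (Section 3). A class that can be learned in known deterministic environments can be learned in every environment, with polynomial overhead (Theorems 4 and 5). The algorithm steers each episode by playing a game against the environment. Losing this game would exhibit a deterministic environment in which learning is hard.
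- **A polynomial rate without coverage** (Section 4). For classes of bounded star number we obtain the $1/n$ rate with a constant polynomial in $H$ (Theorem 7 and Corollary 8). In one turn, this removes both coverage and $e^{O(R)}$ from the guarantees of [1]. No estimator can do so from on-policy pairs (Proposition 9).
- **An exponential separation from reward feedback** (Section 5). Adapting a construction of Wang et al. [7], we show that the corresponding guarantee is false for an annotator who compares rewards (Theorem 10).

Appendix A discusses earlier work and credits the techniques we borrow. Appendix B contains all proofs.

## 2 Preliminaries

**Interactive alignment.** Prompts, actions and observations lie in finite sets whose sizes never enter our upper bounds. An episode starts with a prompt $x\sim\mathcal D$. At step $t\le H$ the agent sees the *history* $s_t=(x,a_1,o_1,\dots,a_{t-1},o_{t-1})$ and takes an action $a_t$, which may be a token or a whole message. If $t<H$, the environment then draws an observation $o_t$ from an arbitrary unknown law depending on $(s_t,a_t)$. The *transcript* is $\tau=(s_H,a_H)$.

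A policy $\pi$ assigns an action distribution $\pi(s)$ to each history, and $P^\pi$ denotes the law of its transcript. The learner may draw prompts, run several independent episodes from a drawn prompt, and have two transcripts with the same prompt compared. It cannot return to an intermediate history, and it sees no demonstrations.

**Preference model.** Fix a known reference policy $\pi_0$ and a known $\gamma\in(0,1]$. Only actions in the support of $\pi_0(s)$ are available at $s$. With $\sigma(z)=1/(1+e^{-z})$, define

$$
F_\pi(\tau)=\sum_{t=1}^H\ln\frac{\pi(a_t\mid s_t)}{\pi_0(a_t\mid s_t)},\qquad
\mathbb P_\pi(\tau\succ\tau')=\sigma\big(\gamma F_\pi(\tau)-\gamma F_\pi(\tau')\big). \tag{2}
$$

The annotator answers each query independently according to $\mathbb P_{\pi^*}$. With uniform $\pi_0$ and trivial observations, this is (1) for responses of $H$ tokens. General $\pi_0$ gives the parametrization used by direct preference optimization.

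**Does this model make the problem easy?** Three difficulties remain.

1. Comparisons reveal only differences of scores. In one turn, $\pi^*$ conditioned on any event predicts all comparisons between its own samples perfectly.
2. Scores of long transcripts can be far apart, and then the label is nearly deterministic.
3. A history may never recur, so the learner cannot try two actions at the same history.

**Theoretical setup.** The *log-odds* of actions $a,b$ at $s$ is the following function of the policy:

$$
g_{s,a,b}(\pi)=\ln\frac{\pi(a\mid s)}{\pi_0(a\mid s)}-\ln\frac{\pi(b\mid s)}{\pi_0(b\mid s)}.
$$

Let $n$ be the number of comparisons.

**Assumption 1 (Realizability).** The learner knows a finite class $\Pi$ containing a policy $\pi^\circ$ with $|\ln(\pi^\circ(a\mid s)/\pi^*(a\mid s))|\le 1/(nH)$ for all $s,a$.

This holds if $\pi^*\in\Pi$. The slack lets us discretize continuous classes.

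**Assumption 2 (Per-step boundedness).** For some $B>0$, we have $|g_{s,a,b}(\pi)|\le B$ for all $s,a,b$ and all $\pi\in\Pi\cup\{\pi^*\}$.

The ratio $\pi(a\mid s)/\pi_0(a\mid s)$ averages to one under $\pi_0(s)$. Its logarithm therefore lies in $[-B,B]$, and $|F_\pi|\le HB$.

Write $h^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$ for the squared Hellinger distance. The symbol $\lesssim$ hides absolute constants only. Let $\alpha(z)=\arctan(e^{z/2})$, so that $\sin^2\alpha(z)=\sigma(z)$. We describe a comparison by its *angle* $\alpha_\pi(\tau,\tau')=\alpha(\gamma F_\pi(\tau)-\gamma F_\pi(\tau'))$. For a distribution $\rho$ on $\Pi$, put

$$
v_\rho(s)=\mathbb E_{\pi,\pi'\sim\rho}\,h^2(\pi(s),\pi'(s)),\qquad
I_\rho(\tau,\tau')=\operatorname{Var}_{\pi\sim\rho}\alpha_\pi(\tau,\tau').
$$

The first quantity measures disagreement about what to do at $s$. The second measures how much a comparison would reveal.

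A *script* $T$ rooted at $s$ is a deterministic environment from $s$ onward: it fixes the observation that follows each sequence of actions. Its *leaves* are the transcripts it can produce. Let $I_\rho(T)$ be the largest value of $I_\rho$ over pairs of leaves.

**Definition 3 (Script coefficient).** For $\varepsilon\ge0$, let $\Gamma_\varepsilon\ge 0$ be the least number such that
$$
v_\rho(s)\le\Gamma_\varepsilon\, I_\rho(T)+\varepsilon
$$
for every $\rho$, every history $s$ and every script $T$ rooted at $s$.

Unlike a coverage coefficient, $\Gamma_\varepsilon$ involves neither a sampling policy nor the true environment.

## 3 Steered Comparison Approach

Suppose the learner reaches a history where its hypotheses disagree. It must finish the episode so that the disagreement is still visible in a comparison of total scores, whatever the environment does next.

**Steering.** Fix $\rho$. Call two transcripts *close* if $\mathbb E_{\pi\sim\rho}\alpha_\pi(\tau,\tau')\in[\alpha(-2),\alpha(2)]$. Given a list $\mathcal L$ of earlier transcripts, define the payoff

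$$
G(\tau)=\begin{cases}\max_{\tau'\in\mathcal L}I_\rho(\tau,\tau')&\text{if $\tau$ is close to some member of }\mathcal L,\\ +\infty&\text{otherwise.}\end{cases}
$$

Extend $G$ to histories by backward induction:

$$
G(s_H)=\max_aG(s_H,a),\qquad G(s_t)=\max_a\min_oG(s_t,a,o)\quad(t<H). \tag{3}
$$

To *steer against $\mathcal L$* is to play a maximizing action in (3) at every remaining step. The minimum ranges over all observations, so steering needs no knowledge of the environment.

**The algorithm.** Set $m=2\lceil2\gamma HB\rceil$ and $K=72(\Gamma_\varepsilon+m)$. Any upper bound on $\Gamma_\varepsilon$ may be used in its place. Let $\rho_1$ be uniform on $\Pi$. In round $k=1,\dots,n$, put $\rho=\rho_k$ and $\bar\pi_k(s)=\mathbb E_{\pi\sim\rho}\pi(s)$, and proceed as follows.

1. Draw a prompt. Independently draw a batch size $M\le mn$ with $\Pr(M\ge j)=\min\{1,m/j\}$ for $j\le mn$.
2. For $i=1,\dots,M$, start an episode from this prompt. Follow $\bar\pi_k$ up to an independent uniform step in $\{1,\dots,H\}$, reaching a history $s^i$. Then steer against $(\tau^1,\dots,\tau^{i-1})$ to obtain $\tau^i$.
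3. Submit the pair in the batch with the largest $I_\rho$. Let $y_k$ be the answer.
4. With $b_k(\pi)=h^2(\bar\pi_k(s^1),\pi(s^1))$, update
$$
\rho_{k+1}(\pi)\ \propto\ \rho_k(\pi)\Big(1+\frac{b_k(\pi)}{3K}\Big)\sqrt{\mathbb P_\pi(y_k)}. \tag{4}
$$

The output $\hat\pi$ draws $k$ uniformly at the start of an episode and follows $\bar\pi_k$.

The middle factor of (4) raises the weight of hypotheses that disagree with the current policy. Steering ensures that, on average, the comparison removes about as much weight as this factor adds, or more. The target therefore cannot keep disagreeing with the learner.

**Convergence guarantee.**

**Theorem 4.** *Under Assumptions 1 and 2, let $\varepsilon\ge0$ and $\delta\in(0,1/2)$. In every environment, the algorithm uses $n$ prompts, $n$ comparisons, and at most $nm(1+\ln n)$ episodes in expectation. With probability at least $1-\delta$,*

$$
h^2(P^{\pi^*},P^{\hat\pi})\ \lesssim\ H\left((\Gamma_\varepsilon+m)\,\frac{\ln(|\Pi|/\delta)}{n}+\varepsilon\right).
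$$

*Both $\mathrm{KL}(P^{\pi^*}\Vert P^{\hat\pi})$ and $\mathrm{KL}(P^{\hat\pi}\Vert P^{\pi^*})$ are at most $2+2HB$ times the left side.*

**Is the script coefficient the right quantity?** It is large only if some deterministic problem is hard. In the *scripted problem*, a learner knows a script rooted at $s$, adaptively compares any leaves it likes, and must estimate the single distribution $\pi^*(s)$. Let $N(r)$ be the least number of comparisons that suffices, for every script, to reach squared Hellinger error at most $r$ with probability at least $3/4$ for every $\pi^*\in\Pi$.

**Theorem 5.** *For $0<\varepsilon<2$, we have $\Gamma_\varepsilon\le500\int_\varepsilon^2N(r/4)\,dr$.*

Polynomial learnability of the scripted problems thus implies polynomial learnability in every environment. The fast rate also transfers. If $N(r)\le N_0/r$, then taking $\varepsilon=1/n$ gives

$$
h^2(P^{\pi^*},P^{\hat\pi})\lesssim H\,\big(N_0\ln(2n)+m\big)\,\frac{\ln(|\Pi|/\delta)}{n}.
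$$

## 4 Bounding the Script Coefficient

We now bound $\Gamma_0$ by a complexity measure that looks at one step at a time. It is a variant of the star number from active learning [8, 9].

**Definition 6 (Star number).** Let $\Delta=1/(10H)$. The star number $\mathfrak s$ is the largest $N$ for which there are $\pi_1,\dots,\pi_N\in\Pi$ and functions $f_1,\dots,f_N$, each a log-odds function minus a constant, such that
$$
|f_i(\pi_i)|>\Delta\quad\text{and}\quad\sum_{j\ne i}f_i(\pi_j)^2\le\Delta^2\qquad\text{for all }i.
$$

The main example is a softmax head $\pi_\theta(a\mid s)\propto\pi_0(a\mid s)\exp\langle\theta,\phi(s,a)\rangle$. Here $\phi(s,a)\in\mathbb R^d$ is an arbitrary known feature map, such as a frozen transformer. Any class of such policies has $\mathfrak s\le2(d+1)$. The score $F_{\pi_\theta}$ is not linear in $\theta$, because it contains $H$ normalizing constants.

**Convergence guarantee.**

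**Theorem 7.** *Under Assumption 2, $\Gamma_0\lesssim\mathfrak s\,H^5e^{3\gamma B}/\gamma^2$.*

The proof uses the normalization of each $\pi(s)$ twice. It forces the sorted leaf scores of a script to have gaps of at most $B$, so any two leaves are joined by a short chain of informative comparisons. It also makes errors at later steps cancel to first order.

**Corollary 8.** *Under Assumptions 1 and 2, in every environment, with probability at least $1-\delta$,*

$$
\mathrm{KL}(P^{\pi^*}\Vert P^{\hat\pi})+\mathrm{KL}(P^{\hat\pi}\Vert P^{\pi^*})\ \lesssim\ \frac{\mathfrak s\,H^7(1+B)\,e^{3\gamma B}}{\gamma^2}\cdot\frac{\ln(|\Pi|/\delta)}{n}.
$$

*If $\pi^*$ is any softmax head with $\|\phi\|_2\le1$ and $\|\theta^*\|_2\le B/2$, this holds with $\mathfrak s\le2(d+1)$ and $\ln|\Pi|\le d\ln(1+2BnH)$.*

**Which ingredients are necessary?** The following examples have one prompt, trivial observations and uniform $\pi_0$, so they are instances of (1). Here learning means reaching a small absolute constant Hellinger error with probability $3/4$, for every target in the class.

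**Proposition 9.** *Let $H\ge2$.*

*(a) There is a class with $B=\ln4$ and $|\Pi|=3^H$ for which learning requires $e^{\Omega(H)}$ comparisons.*

*(b) There is a class with $|\Pi|=2$ and $B=2(H-1)\ln2$ for which learning requires $\Omega(e^{\gamma B/2})$ comparisons.*

*(c) There is a class with $|\Pi|=2$ and $B=\ln3$ for which learning requires $\Omega(0.97^{-\gamma H})$ comparisons if each compared response is freshly sampled from an adaptively chosen mixture of the two policies.*

So some structure on $\Pi$ is needed, as is an exponential in $\gamma B$, and on-policy pairs do not suffice. In (c), the equal mixture is within a factor $3/2$ of either target everywhere, and the coverage coefficient of [1] equals one. Even a well-aligned sampling policy therefore leaves the exponential dependence on length in place. Corollary 8 learns the same class with polynomially many comparisons.

## 5 Comparison with Reward Feedback

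In multi-turn RLHF there is a utility $u(\tau)$, and the target maximizes

$$
\mathbb E_{\tau\sim P^\pi}[u(\tau)]-\gamma\,\mathrm{KL}(P^\pi\Vert P^{\pi_0}). \tag{5}
$$

A *reward annotator* prefers $\tau$ to $\tau'$ with probability $\sigma(u(\tau)-u(\tau'))$.

**Relation to our annotator.** The utility is the sum of $\gamma F_{\pi^*}$, a function of the prompt, and a term of mean zero under every policy that vanishes when observations are deterministic [10]. Hence the two annotators coincide in deterministic environments. In any environment, the suboptimality of $\hat\pi$ for (5) is $\gamma\,\mathrm{KL}(P^{\hat\pi}\Vert P^{\pi^*})$, which Corollary 8 bounds. The mean-zero term, however, can hide the target from the learner.

**Theorem 10.** *For every $H\ge2$ there are a known stochastic environment, a value $\gamma=\Theta(1/H)$, and $4^H$ utilities with values in $[0,H]$ such that the following hold.*

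*(a) The maximizers of (5) are softmax heads on one known feature map, with $d\le1000H$ and $\gamma B=1/4$. With annotator (2), they are learnable to KL error $\varepsilon$ from $\mathrm{poly}(H,1/\varepsilon)$ episodes and comparisons.*

*(b) With the reward annotator, every learner using at most $4^H/(14H)$ episodes and at most that many comparisons has $h^2(P^{\pi^*},P^{\hat\pi})\ge1/3$ with probability at least $1/2$, for some utility in the family.*

The environment and the targets are the same in both parts. Only the annotator changes.

## 6 Conclusion

When preferences follow the target's likelihood, an unknown stochastic environment is at most polynomially harder than a known deterministic one. For classes of bounded star number, this gives a $1/n$ rate that is polynomial in the horizon and needs no coverage. Reward feedback admits no such guarantee, which gives the distribution-learning model a provable advantage.

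Three questions remain. Our algorithm maintains weights on $\Pi$ and solves the game (3), and we do not know whether an efficient algorithm exists for softmax heads. The power of $H$ in Corollary 8 is unlikely to be optimal. Finally, we assume that the annotator follows (2) with known $\gamma$, and it would be useful to know how much deviation can be tolerated.

# Appendix

## A Related Work

**Distribution learning from preferences.** Dumoulin et al. [11] interpret preference learning as density estimation, and Yun et al. [1] give finite-sample rates. Kim et al. [4] remove coverage by optimal design when the log-likelihood of a whole response is linear in the parameter, up to a term depending only on the prompt and the parameter. Autoregressive softmax policies generally lack this property. Chen et al. [12] address the exponential dependence on the reward range in one turn by repeatedly updating the comparison policy.

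**Multi-turn preferences.** Knox et al. [2] introduce the regret model and prove identifiability results for it. Hejna et al. [3] express it through the target's log-likelihood and prove consistency. For reward annotators, guarantees are known with deterministic transitions [5], with structured dynamics or value functions [13, 14], and under offline coverage [15]. Interactive imitation learning handles arbitrary dynamics, but it asks for an expert action [16] or a comparison of actions [17] at individual steps. We know of no earlier polynomial guarantee in arbitrary environments from comparisons of whole transcripts and assumptions on the policy class alone.

**Techniques.** The script coefficient is an information ratio in the spirit of [18], and the proof of Theorem 5 follows the change-of-measure pattern of [19]. The bonus in (4) is inspired by feel-good Thompson sampling [20]. Foster et al. [6] use the quadratic propagation of errors in regularized control, with resets and linear value functions. Lemma 14 is a version of the link between star number and disagreement [8, 9], and applying it repeatedly resembles outlier removal [21]. The environment of Theorem 10 is essentially that of [7], which we adapt to regularized targets and comparisons. To our knowledge, the steering game, the reduction to scripts and Theorem 7 are new.

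## B Theoretical Guarantees

### B.1 Auxiliary Lemmas

We use the standard inequalities $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$. We also use the following bound [22]: if $p\le e^Aq$ pointwise with $A\ge0$, then

$$
\mathrm{KL}(p\Vert q)\le(2+A)\,h^2(p,q). \tag{6}
$$

Bernoulli laws with means $\sin^2\beta$ and $\sin^2\beta'$, for acute angles $\beta,\beta'$, have affinity $\sum_y\sqrt{p_yp'_y}=\cos(\beta-\beta')$. Moreover,

$$
x^2/3\le1-\cos x\le x^2/2\qquad\text{for }|x|\le2. \tag{7}
$$

The next lemma is known [23]. We include a proof for the constant we use.

**Lemma 11.** *Let $P,Q$ be laws of a process with $N$ steps, with mutually absolutely continuous conditional laws $p_k,q_k$ at step $k$. Then $h^2(P,Q)\le10S$, where $S=\mathbb E_P\sum_kh^2(p_k,q_k)$.*

*Proof.* Work under $P$, and let $X_k$ be the square root of the likelihood ratio $dQ/dP$ of the first $k$ steps. Then $X_k^2$ is a martingale of mean one. Let $\nu$ be the first $k$ with $X_k>2$, or $N$ if there is none. We have

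$$
\mathbb E(X_\nu-1)^2=2-2\,\mathbb EX_\nu=\mathbb E\sum_{k\le\nu}X_{k-1}h^2(p_k,q_k)\le2S.
$$

On $\{\nu<N\}$, the conditional mean of $(X_N-1)^2$ given the first $\nu$ steps is at most $X_\nu^2+1$. This is at most $5(X_\nu-1)^2$ because $X_\nu>2$. Hence $h^2(P,Q)=\mathbb E(X_N-1)^2\le10S$. ∎

Since $\alpha(z)+\alpha(-z)$ is constant, both $I_\rho$ and closeness are symmetric.

**Lemma 12.** *Fix $\rho$.*

*(i) If $\omega$ and $\tau$ are close, then for every transcript $\omega'$,*
$$
\sqrt{I_\rho(\omega,\omega')}\le e\sqrt{I_\rho(\tau,\omega')}+2e\sqrt{I_\rho(\omega,\tau)}.
$$

*(ii) Among any $m$ transcripts of which no two are close, some pair has $I_\rho\ge1/(36m)$.*

*Proof.* (i) The derivative $\alpha'(z)=1/(4\cosh(z/2))$ is even and decreases in $|z|$. It changes by at most a factor $e$ when $z$ is shifted by at most $2$. So for $|c|\le2$ and all real $x,y,y'$,

$$
|\alpha(y+c)-\alpha(y'+c)|\le e\,|\alpha(y)-\alpha(y')|,
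$$
$$
|\alpha(y+x)-\alpha(y+c)|\le2\int_0^{|x-c|}\alpha'(z)\,dz\le2e\,|\alpha(x)-\alpha(c)|.
$$

For $\pi\sim\rho$, let $X=\gamma F_\pi(\omega)-\gamma F_\pi(\tau)$ and $Y=\gamma F_\pi(\tau)-\gamma F_\pi(\omega')$. By closeness, $\mathbb E\alpha(X)=\alpha(c)$ for some $|c|\le2$. The first inequality bounds the standard deviation of $\alpha(Y+c)$ by $e\sqrt{I_\rho(\tau,\omega')}$. The second bounds its $L^2$ distance from $\alpha(X+Y)$ by $2e\sqrt{I_\rho(\omega,\tau)}$. The triangle inequality gives (i).

(ii) Partition $[-\gamma HB,\gamma HB]$ into $m/2$ intervals of length at most one. For each $\pi$, at least $m/2$ pairs of the transcripts have their values of $\gamma F_\pi$ in the same interval. Averaging over the $\binom m2$ pairs gives a pair whose difference $X$ in $\gamma F_\pi$ satisfies $\rho(|X|\le1)\ge1/m$. This pair is not close. So on the event $|X|\le1$, the value $\alpha(X)$ differs from its mean by at least $\alpha(2)-\alpha(1)>1/6$. ∎

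**Lemma 13.** *Fix $\pi\in\Pi$ and a script. Any two leaves are joined by a chain of at most $4H$ hops between leaves, each changing $F_\pi$ by at most $B$.*

*Proof.* For a history $s$ in the script, let $S(s)$ be the set of scores of the leaves below $s$, counting only the steps from $s$ on. We claim that $\min S(s)\le0\le\max S(s)$, and that consecutive elements of $S(s)$ differ by at most $B$.

At a leaf the set is $\{0\}$. Otherwise $S(s)=\bigcup_a(r_a+S(s_a))$, where $s_a$ is the child reached by $a$ and $r_a=\ln(\pi(a\mid s)/\pi_0(a\mid s))$. The first claim follows by induction from $\min_ar_a\le0\le\max_ar_a$.

Suppose $S(s)$ had a gap longer than $B$. By induction, each set $r_a+S(s_a)$ lies on one side of the gap. The number $r_a$ is in the convex hull of that set, so it lies on the same side. Both sides are occupied, so $|r_a-r_b|>B$ for some $a,b$. This contradicts Assumption 2.

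Now travel from the lower leaf to the higher one, always taking the longest allowed hop that does not overshoot. Any two consecutive hops advance by more than $B$, and the total distance is at most $2HB$. ∎

For fixed $\rho$ and $V\subseteq\Pi$, define a seminorm on functions of the policy by

$$
\|f\|_V^2=\min_c\mathbb E_{\pi\sim\rho}\big[(f(\pi)-c)^2\mathbf 1_V(\pi)\big]
=\frac{\mathbb E_{\pi,\pi'\sim\rho}\big[(f(\pi)-f(\pi'))^2\mathbf 1_V(\pi)\mathbf 1_V(\pi')\big]}{2\rho(V)}. \tag{8}
$$

The second form requires $\rho(V)>0$. The seminorm increases with $V$, and $\|f\|_\Pi^2=\operatorname{Var}_\rho f$.

**Lemma 14.** *For every $V\subseteq\Pi$ and $\eta>0$ there is $V'\subseteq V$ with $\rho(V\setminus V')\le4\mathfrak s\eta^2/\Delta^2$ such that every log-odds function $g$ with $\|g\|_V\le\eta$ varies by at most $2\Delta$ on $V'$.*

*Proof.* For each such $g$, let $c_g$ attain the minimum in (8). Let $U$ be the set of $\pi\in V$ with $|g(\pi)-c_g|>\Delta$ for some such $g$. Fix a witness $f_\pi=g-c_g$ for each $\pi\in U$, and set $V'=V\setminus U$.

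Draw $\pi_1,\dots,\pi_N$ independently from $\rho$, with $N=\lceil\Delta^2/(2\eta^2)\rceil$. Call $i$ *isolated* if $\pi_i\in U$ and $\sum_{j\ne i}f_{\pi_i}(\pi_j)^2\mathbf 1_V(\pi_j)\le\Delta^2$. Given $\pi_i\in U$, this sum has mean at most $(N-1)\eta^2\le\Delta^2/2$. By Markov's inequality, the expected number of isolated indices is at least $N\rho(U)/2$.

The isolated indices satisfy Definition 6, so there are never more than $\mathfrak s$ of them. Thus $\rho(U)\le2\mathfrak s/N\le4\mathfrak s\eta^2/\Delta^2$. ∎

### B.2 Proofs for Section 3

The following lemma holds for every sequence of observations.

**Lemma 15 (Steering).** *In any round, let $J$ be the value of $I_\rho$ on the submitted pair. Fewer than $m$ indices $i$ satisfy $v_\rho(s^i)>KJ+\varepsilon$.*

*Proof.* If $J\ge1/(36m)$, then $KJ\ge2\ge v_\rho$, and no index qualifies. Assume $J<1/(36m)$. Call $i$ *fresh* if $\tau^i$ is close to no earlier transcript of the batch. No two fresh transcripts are close, so by Lemma 12(ii) fewer than $m$ indices are fresh.

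Take an index $i$ that is not fresh, and let $G$ be the payoff used in its episode. Then $G(\tau^i)\le J$. The value $G$ never decreases while the learner steers, so $G(s^i)\le J$.

Let $T$ be the script rooted at $s^i$ that always returns a minimizing observation in (3). The value $G$ never increases along a path of $T$, so every leaf $\omega$ has $G(\omega)\le J$. In other words, every leaf is close to some $\tau^j$ with $j<i$, and satisfies $I_\rho(\omega,\tau^l)\le J$ for all $l<i$.

Given leaves $\omega,\omega'$, apply Lemma 12(i) with a transcript $\tau^j$ close to $\omega$. This gives $I_\rho(\omega,\omega')\le9e^2J\le72J$. By Definition 3,
$$
v_\rho(s^i)\le72\,\Gamma_\varepsilon J+\varepsilon\le KJ+\varepsilon. \qquad ∎
$$

*Proof of Theorem 4.* The expected batch size is $\sum_{j\le mn}\min\{1,m/j\}\le m(1+\ln n)$, which gives the episode count. Write $\mathbb E_k$ for expectation given the rounds before $k$.

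**Step 1: disagreement yields information.** Fix round $k$ and its prompt. The histories $s^1,s^2,\dots$ are i.i.d. and independent of $M$, because each is reached before steering begins. Extend them to an infinite i.i.d. sequence.

For $r\in[0,2]$, let $p_r=\Pr(v_\rho(s^1)>r)$. If $p_r>0$, let $N_r\ge m$ be the position of the $m$-th history with $v_\rho>r$. Its mean is $m/p_r$. By Lemma 15, $M\ge N_r$ implies $KJ+\varepsilon>r$. The law of $M$ and Jensen's inequality give

$$
\Pr(KJ+\varepsilon>r)\ge\Pr(M\ge N_r)\ge\mathbb E\Big[\frac m{N_r}\Big]-\frac1n\ge p_r-\frac1n.
$$

The resulting bound is trivial if $p_r=0$. Integrating over $r$ and averaging over the prompt,

$$
\mathbb E_k\,v_\rho(s^1)\le K\,\mathbb E_kJ+\varepsilon+2/n. \tag{9}
$$

**Step 2: the total weight stays bounded.** Let $W_0=1$ and

$$
W_k=\frac1{|\Pi|}\sum_{\pi\in\Pi}\ \prod_{j\le k}\Big(1+\frac{b_j(\pi)}{3K}\Big)\sqrt{\frac{\mathbb P_\pi(y_j)}{\mathbb P_{\pi^*}(y_j)}}.
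$$

Let $\alpha_\pi$ be the angle of the pair submitted in round $k$. Averaging $W_k/W_{k-1}$ over the label alone gives

$$
\mathbb E_{\pi\sim\rho}\Big[\Big(1+\frac{b_k(\pi)}{3K}\Big)\cos(\alpha_\pi-\alpha_{\pi^*})\Big]\le1-\frac J3+\frac{v_\rho(s^1)}{3K}.
$$

Here we used (7), the bound $\mathbb E_\rho(\alpha_\pi-\alpha_{\pi^*})^2\ge\operatorname{Var}_\rho\alpha_\pi=J$, and $\mathbb E_\rho b_k\le v_\rho(s^1)$, which holds by convexity of $h^2$. By (9),

$$
\mathbb E_k[W_k/W_{k-1}]\le1+\frac{\varepsilon+2/n}{3K},\qquad\text{so}\qquad\mathbb EW_n\le\exp\Big(1+\frac{n\varepsilon}{3K}\Big).
$$

**Step 3: the target collects little bonus.** The function $\ln\sigma$ is 1-Lipschitz, so Assumption 1 gives $\mathbb P_{\pi^\circ}(y_j)\ge e^{-2/n}\mathbb P_{\pi^*}(y_j)$. Keep only the term of $\pi^\circ$ in $W_n$, and use $\ln(1+x)\ge x/2$ on $[0,1]$:

$$
W_n\ge\frac1{e|\Pi|}\exp\Big(\frac1{6K}\sum_kb_k(\pi^\circ)\Big).
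$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$
\sum_kb_k(\pi^\circ)\le6K\ln(2e^2|\Pi|/\delta)+2n\varepsilon. \tag{10}
$$

Let $\bar b_k=\mathbb E_kb_k(\pi^\circ)$. Since $e^{-x/2}\le1-x/4$ on $[0,2]$, the variable $\exp\big(\sum_k[\bar b_k/4-b_k(\pi^\circ)/2]\big)$ has mean at most one. So with probability at least $1-\delta/2$,

$$
\sum_k\bar b_k\le2\sum_kb_k(\pi^\circ)+4\ln(2/\delta). \tag{11}
$$

**Step 4: from steps to transcripts.** By the choice of $s^1$,

$$
H\bar b_k=\mathbb E_{P^{\bar\pi_k}}\sum_{t=1}^Hh^2(\bar\pi_k(s_t),\pi^\circ(s_t)).
$$

Prompts and observations have the same conditional laws under all policies. Lemma 11 therefore gives $h^2(P^{\bar\pi_k},P^{\pi^\circ})\le10H\bar b_k$. Also $h^2(P^{\pi^\circ},P^{\pi^*})\le\mathrm{KL}(P^{\pi^\circ}\Vert P^{\pi^*})\le1/n$. Since $P^{\hat\pi}=\frac1n\sum_kP^{\bar\pi_k}$, convexity and the triangle inequality yield

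$$
h^2(P^{\pi^*},P^{\hat\pi})\le\frac{20H}n\sum_k\bar b_k+\frac2n.
$$

Combining this with (10) and (11) proves the Hellinger bound. The ratio $P^{\hat\pi}/P^{\pi^*}$ lies in $[e^{-2HB},e^{2HB}]$, so (6) gives both KL bounds. ∎

*Proof of Theorem 5.* Fix $\rho$, a script $T$ rooted at $s$, and $r>0$. Take a learner for $T$ with error $r/4$ that makes $N=N(r/4)$ comparisons.

Run it against an artificial annotator that answers each pair using the mean angle $\mathbb E_\rho\alpha_\pi$. Let $Q$ be the law of this run. Let $S(\pi)$ be the $Q$-expectation of the sum, over the queried pairs, of the squared difference between $\alpha_\pi$ and the mean angle. Then $\mathbb E_\rho S\le NI_\rho(T)$.

Call $\pi$ *typical* if $S(\pi)\le1/250$. For typical $\pi$, Lemma 11 and (7) show that $Q$ is within total variation $1/5$ of the run against $\pi$. So under $Q$, the output is within squared Hellinger distance $r/4$ of $\pi(s)$ with probability at least $3/4-1/5>1/2$.

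For two typical policies these events intersect, which forces $h^2(\pi(s),\pi'(s))\le r$. Markov's inequality now gives

$$
\Pr_{\pi,\pi'\sim\rho}\big(h^2(\pi(s),\pi'(s))>r\big)\le2\rho(\text{not typical})\le500\,N(r/4)\,I_\rho(T).
$$

Integrate over $r\in[\varepsilon,2]$. The range $[0,\varepsilon]$ contributes at most $\varepsilon$ to $v_\rho(s)$. ∎

### B.3 Proofs for Section 4

*Proof of Theorem 7.* Fix $\rho$, a script $T$, and any $\iota>I_\rho(T)$. Set

$$
\eta_0=\frac4\gamma\,e^{\gamma(3B+1)/2}\sqrt\iota,\qquad\eta=8H\eta_0.
$$

Apply Lemma 14 with this $\eta$, $H$ times, to obtain $\Pi=V_0\supseteq V_1\supseteq\dots\supseteq V_H$ with

$$
1-\rho(V_H)\le\beta:=400\,\mathfrak sH^3\eta^2.
$$

We will show that the root satisfies

$$
v_\rho(\text{root})\le\eta^2+4\beta. \tag{12}
$$

Since $\mathfrak s\ge1$ and $\gamma\le1$, letting $\iota\downarrow I_\rho(T)$ then proves the theorem. If $\rho(V_H)=0$, then $\beta\ge1$ and (12) is trivial. Otherwise fix $\tilde\pi\in V_H$.

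The *height* of a history is the number of actions still to be taken. We prove the following by induction on $j\ge1$:

$$
\|g_{s,a,b}\|_{V_{j-1}}\le\eta\quad\text{for every history $s$ of height $j$ in $T$ and all }a,b. \tag{13}
$$

Fix such an $s$ and write $V=V_{j-1}$. By induction and Lemma 14, every log-odds function at a history $s'$ strictly below $s$ has $\|g\|_V\le\eta$ and varies by at most $2\Delta$ on $V$. So for $\pi\in V$, the numbers $\ln(\pi(a\mid s')/\tilde\pi(a\mid s'))$ differ by at most $2\Delta$ as $a$ varies. Zero lies in their convex hull, and hence

$$
\Big|\ln\frac{\pi(a\mid s')}{\tilde\pi(a\mid s')}\Big|\le2\Delta. \tag{14}
$$

For $j=1$ there are no such histories $s'$, so the argument below also covers the base case.

**Step 1: score differences are nearly constant on $V$.** Take leaves $\omega,\omega'$ below $s$ and let $D(\pi)=F_\pi(\omega)-F_\pi(\omega')$. Suppose first that $|D(\tilde\pi)|\le B$.

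In $D(\pi)-D(\tilde\pi)$, the steps before $s$ cancel, and the step at $s$ contributes at most $2B$. For $\pi\in V$, the later steps contribute at most $4H\Delta\le1$ by (14). So $|D|\le3B+1$ on $V$. On this range, $z\mapsto\alpha(\gamma z)$ has slope at least $\frac\gamma4e^{-\gamma(3B+1)/2}$. Since $\|\alpha(\gamma D)\|_V^2\le I_\rho(\omega,\omega')\le\iota$, the second form of (8) gives $\|D\|_V\le\eta_0$.

For arbitrary leaves below $s$, apply Lemma 13 to $\tilde\pi$ and the part of $T$ below $s$. Summing along the chain gives

$$
\|F_{\cdot}(\omega)-F_{\cdot}(\omega')\|_V\le4H\eta_0=\eta/2. \tag{15}
$$

**Step 2: later KL terms are of second order.** Fix $s'$ strictly below $s$ and an action $a_0$ available there. Let $p=\tilde\pi(s')$ and $w_a(\pi)=g_{s',a,a_0}(\pi)-g_{s',a,a_0}(\tilde\pi)$. Then $\pi(a\mid s')\propto p_ae^{w_a(\pi)}$, and

$$
\mathrm{KL}(p\Vert\pi(s'))=\kappa(w(\pi)),\qquad\kappa(w)=\ln\sum_ap_ae^{w_a}-\sum_ap_aw_a.
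$$

For $\pi\in V$, the vector $w(\pi)$ lies in the convex set $\{w:\max_aw_a-\min_aw_a\le2\Delta\}$. On this set,

$$
|\partial_a\kappa|=p_a\Big|\frac{e^{w_a}}{\sum_bp_be^{w_b}}-1\Big|\le(e^{2\Delta}-1)\,p_a\le\frac{p_a}{4H}.
$$

By (8) and Minkowski's inequality,

$$
\|\kappa(w(\cdot))\|_V\le\frac1{4H}\sum_ap_a\|w_a\|_V\le\frac\eta{4H}. \tag{16}
$$

**Step 3: closing the induction.** Let $\mathbb E_a$ average over the path in $T$ that plays $a$ at $s$ and then follows $\tilde\pi$, ending at a leaf $\omega$. Let

$$
R_a(\pi)=\mathbb E_a\sum_{s'}\mathrm{KL}(\tilde\pi(s')\Vert\pi(s')),
$$

where the sum is over the histories after $s$ on this path. The steps after $s$ contribute exactly $-R_a(\pi)$ to $\mathbb E_a[F_\pi(\omega)-F_{\tilde\pi}(\omega)]$. Subtracting the same expression for $b$ gives

$$
g_{s,a,b}(\pi)=\mathbb E_aF_\pi(\omega)-\mathbb E_bF_\pi(\omega)+R_a(\pi)-R_b(\pi)+c,
$$

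where $c$ does not depend on $\pi$. By (15), the difference of the first two terms has seminorm at most $\eta/2$. By (16), each of $R_a$ and $R_b$ has seminorm at most $\eta/4$. This proves (13).

**Step 4: the root.** Define $p$ and $w$ as in Step 2, now at the root. By (13) and Lemma 14, $\|w_a\|_{V_H}\le\eta$, and for $\pi\in V_H$ the vector $w(\pi)$ lies in the same convex set.

For $\pi,\pi'\in V_H$, move $w$ linearly from $w(\pi)$ to $w(\pi')$ in unit time, and let $q_a\propto p_ae^{w_a}$. The squared speed of the vector $\sqrt q$ is $\frac14\operatorname{Var}_{a\sim q}(\dot w_a)$, and $q_a\le e^{2\Delta}p_a\le2p_a$. Hence

$$
h^2(\pi(\text{root}),\pi'(\text{root}))\le\frac12\sum_ap_a\big(w_a(\pi)-w_a(\pi')\big)^2.
$$

By (8), pairs in $V_H\times V_H$ contribute at most $\eta^2$ to $v_\rho(\text{root})$. The other pairs have probability at most $2\beta$, so they contribute at most $4\beta$. This proves (12). ∎

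*Proof of Corollary 8.* Combine Theorems 4 and 7 with $\varepsilon=0$, noting that $m\lesssim He^{\gamma B}$.

For softmax heads, each function in Definition 6 has the form $f_i(\pi_\theta)=\langle c_i,(\theta,1)\rangle$. Let $\xi_j=(\theta_j,1)$ and $\Sigma=\sum_j\xi_j\xi_j^\top$. By Cauchy–Schwarz,

$$
\xi_i^\top\Sigma^+\xi_i\ge\frac{\langle c_i,\xi_i\rangle^2}{c_i^\top\Sigma c_i}>\frac12.
$$

The left sides sum to the rank of $\Sigma$, so $\mathfrak s\le2(d+1)$.

Finally, $\ln\pi_\theta(a\mid s)$ is 2-Lipschitz in $\theta$. A $1/(2nH)$-net of the ball of radius $B/2$ therefore satisfies Assumptions 1 and 2, and there is such a net with at most $(1+2BnH)^d$ points. ∎

*Proof of Proposition 9.* (a) There are three actions, and the policies are indexed by $z\in\{1,2,3\}^H$. Let $X_t=\prod_{i\le t}3\pi_z(a_i\mid s_i)$. Until $X$ first equals $1/2$, the policy plays $z_t$ with probability $2/3$ and each other action with probability $1/6$. Thus $X$ doubles or halves at each step. Afterwards the policy is uniform. Every response on which $X$ reaches $1/2$ has the same score.

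Fix a response and draw $z$ uniformly. If $X$ never reaches $1/2$, then a product of $H$ independent factors, equal to $2$ with probability $1/3$ and to $1/2$ otherwise, is at least one. Markov's inequality for its square root bounds this probability by $(2\sqrt2/3)^H\le0.95^H$.

So a run with $n$ comparisons can be coupled to a run with fair-coin answers, except with probability $2n\cdot0.95^H$. It identifies $z_1$ with probability at most $1/3+2n\cdot0.95^H$. Learning to a small constant error identifies $z_1$, which proves (a).

For (b) and (c), actions are bits. The first bit equals one with probability $1/3$ under one policy and $2/3$ under the other. After that the policies agree. Following a first bit of zero, the remaining bits are uniform. Following a first bit of one, they are independent with mean $\sigma(B)$.

A comparison of responses with the same first bit has the same law under both policies. Otherwise the score difference is $Y\pm\ln2$, where $Y$ is the score of the last $H-1$ bits of the response starting with one. The two label laws then differ by at most $2e^{-\gamma|Y|}$ in total variation. By coupling, it suffices to bound the mean of this quantity for each query.

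(b) With $B=2(H-1)\ln2$, we have $Y=B/2+(H-1)\ln\sigma(B)-jB$ for an integer $j$. Since $|(H-1)\ln\sigma(B)|\le(H-1)e^{-B}\le1/4$, every such response has $|Y|\ge B/2-1/4$.

(c) With $B=\ln3$ and a freshly sampled response, Jensen's inequality gives

$$
\mathbb Ee^{-\gamma|Y|}\le\big(\mathbb Ee^{-Y/2}\big)^\gamma=\big(\sqrt{3/8}+\sqrt{1/8}\big)^{\gamma(H-1)}\le0.97^{\gamma(H-1)}. \qquad ∎
$$

### B.4 Proofs for Section 5

*Proof of Theorem 10.* Let $N=4^H$ and $\gamma=1/(32\ln N)$. There is one prompt $x$, the actions are $1,\dots,N$, and $\pi_0$ is uniform.

**Features.** Draw $N$ independent uniform sign vectors in dimension $999H$ and normalize them to unit vectors $\zeta_a$. By Hoeffding's inequality, some pair has $|\langle\zeta_a,\zeta_b\rangle|>1/13$ with probability at most $N^2e^{-999H/338}<1$. Fix a draw with no such pair. The unit vectors $e_a=(\sqrt{3/16},\sqrt{13/16}\,\zeta_a)$ then satisfy

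$$
k(a,b):=\langle e_a,e_b\rangle\in[1/8,1/4]\qquad\text{for }a\ne b.
$$

**Environment.** Each observation is *go* or *stop*. A history is *live* if it contains no *stop*. After action $a$ at history $s$, the observation is *go* with probability $p(s,a)$, where

- $p(x,a)=1/4$;
- $p(s_t,a)=k(a_{t-1},a)\mathbf 1\{a\ne a_{t-1}\}$ if $t\ge2$ and $s_t$ is live;
- $p(s,a)=0$ if $s$ is not live.

Let $\phi(s,a)=p(s,a)e_a$.

**Targets and utilities.** For each action $z$, define

$$
Q_z(s,a)=p(s,a)\,k(a,z),\qquad\bar Q_z(s)=\gamma\ln\Big(\frac1N\sum_ae^{Q_z(s,a)/\gamma}\Big).
$$

Let $\pi_z$ be the softmax head with parameter $e_z/\gamma$, so that $\gamma\ln(\pi_z/\pi_0)=Q_z-\bar Q_z$. Since $Q_z\in[0,1/4]$, we may take $\gamma B=1/4$. Define

$$
u_z(\tau)=Q_z(s_H,a_H)+\sum_{t=2}^H\mathbf 1\{s_t\text{ live}\}\big(k(a_{t-1},z)-\bar Q_z(s_t)\big).
$$

Given $(s_t,a_t)$, the mean of $\mathbf 1\{s_{t+1}\text{ live}\}k(a_t,z)$ is $Q_z(s_t,a_t)$. Also $\bar Q_z$ vanishes at histories that are not live. So for every policy $\pi$,

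$$
\mathbb E_{P^\pi}u_z=\bar Q_z(x)+\gamma\,\mathbb E_{P^\pi}F_{\pi_z}.
$$

Objective (5) thus equals a constant minus $\gamma\,\mathrm{KL}(P^\pi\Vert P^{\pi_z})$, and $\pi_z$ maximizes it. Corollary 8 gives (a).

Consider a live $s_t$ with $t\ge2$ and $a_{t-1}\ne z$. There $Q_z(s_t,z)=k(a_{t-1},z)\ge1/8$, while $Q_z(s_t,a)\le1/16$ for $a\ne z$. Hence

$$
k(a_{t-1},z)-\bar Q_z(s_t)=\frac1{32}-\gamma\ln(1+\xi),\qquad0\le\xi\le Ne^{-1/(16\gamma)}=\frac1N. \tag{17}
$$

If instead $a_{t-1}=z$, the term is $1-\bar Q_z(s_t)$. In both cases it lies in $[0,1]$, so $u_z\in[0,H]$.

**Lower bound.** Let $u_0(\tau)=\frac1{32}\#\{t\ge2:s_t\text{ is live}\}$. By (17), $0\le u_0(\tau)-u_z(\tau)\le H/N$ whenever $\tau$ avoids action $z$ and $s_H$ is not live.

Draw $z$ uniformly, and take a learner with at most $n\ge1$ episodes and at most $n$ comparisons. Couple its run against $u_z$ with its run against $u_0$, which is independent of $z$. In the latter run:

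- some episode is live at step $H$ with probability at most $n4^{-(H-1)}=4n/N$;
- action $z$ is played with probability at most $nH/N$;
- the output has $\hat\pi(z\mid x)>1/2$ with probability at most $1/N$.

As long as neither of the first two events has occurred, each coupled label differs with probability at most $H/N$. So in the run against $u_z$,

$$
\Pr\big(\hat\pi(z\mid x)>1/2\big)\le\frac{4n+2nH+1}{N}\le\frac{7nH}N\le\frac12
$$

when $n\le N/(14H)$. The same bound holds for some fixed $z$.

On the other hand, $Q_z(x,z)=1/4$ and $Q_z(x,a)\le1/16$ for $a\ne z$. So $\pi_z(z\mid x)\ge1-Ne^{-3/(16\gamma)}\ge0.99$. When $\hat\pi(z\mid x)\le1/2$, the event $\{a_1\ne z\}$ shows that

$$
h^2(P^{\pi_z},P^{\hat\pi})\ge\big(\sqrt{1/2}-0.1\big)^2>1/3.
$$

This proves (b). ∎
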